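# The exact limit of factor-guided feature extraction for high-dimensional functional data with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-guided functional PCA compresses $p$ curves per subject into a few features that should be as close to sufficient as possible. We determine how close that is when the factors are weak. In our setting the number of factors is fixed, each subject has a bounded number of irregular visits, and $p/N\to\gamma\in(0,1)$, where $N$ is the total number of visits. The errors are Gaussian and independent between visits, with an arbitrary unknown covariance matrix. For Gaussian factors, the minimax information retained by finitely many linear features is given by the largest solution of an explicit matrix equation. A spectral estimator attains this value without knowing the temporal or the cross-sectional covariance, and needs only four moments of the factors to do so. The value is nonzero exactly above a sharp threshold, which is also the threshold for detecting the factors. For one factor the condition is $\gamma+\epsilon<1$, where $\epsilon$ is Box's sphericity index of the ideal feature. The lower bounds already hold when the error covariance is nearly the identity outside finitely many directions.

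## 1 Introduction

Many longitudinal studies record hundreds of variables at each of a few irregularly timed visits. Such data are correlated across variables and dependent over time. Wen and Lin (2022) proposed factor-guided functional principal component analysis (FaFPCA) to use both structures: the variables load on a few factor processes, which are then expanded in their eigenfunctions. Jaoua, Temko and Ruffieux (2026) develop a Bayesian model of the same kind.

The aim of FaFPCA is to extract nearly sufficient features. Its theory assumes pervasive factors, for which the pooled covariance matrix already reveals the loadings. Its loading estimator accordingly uses only products of measurements from the same visit. This leaves open how much temporal dependence contributes to finding the factors, and how nearly sufficient any features can be.

Related work falls into three groups. The first studies optimal rates for discretely observed curves, from Hall, Müller and Wang (2006) to Yan and Yao (2026). There the curve of interest is given and need not be located among many variables.

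The second studies particular factor estimators. Principal components have a phase transition when factors are weak (Baik, Ben Arous and Péché, 2005; Onatski, 2012). Lagged covariances remove errors that are uncorrelated over time (Box and Tiao, 1977; Lam and Yao, 2012), and Li, Wang and Yao (2017) find the transition of such a method under white errors. These results do not bound what other estimators can do.

The third group is the closest to this paper. Spiked Fisher matrices allow an unknown error covariance. Their transition is known (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017), and Johnstone and Onatski (2020) obtain the power envelope of eigenvalue-based tests for one spike. In our model this corresponds to factors that are constant in time, with equal numbers of visits. Thresholds of a similar form occur in phase retrieval with orthogonal designs (Dudeja, Ma and Maleki, 2020; Maillard et al., 2020) and in multi-index models (Kovačević, Zhang and Mondelli, 2025).

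In this paper we treat any fixed number of weak factors, with an unknown continuous matrix-valued covariance kernel and irregular visits. We assume bounded visit counts, $p/N\to\gamma\in(0,1)$, and Gaussian errors that are independent between visits. There are three results.

1. A spectral estimator retains at least an explicit information matrix $\mathcal I_*$, whatever the error covariance.
2. For Gaussian factors, no estimator of finitely many linear features retains more in the worst case, even if it knows the kernel.
3. The matrix $\mathcal I_*$ is nonzero exactly when $(1-\gamma)\rho>1$, for an explicit index $\rho$ of temporal structure. Above this threshold the factors can be detected consistently. Strictly below it, Gaussian factors cannot.

The lower bounds cover all procedures, not only those invariant under linear transformations of the variables. The Hunt–Stein theorem does not apply to that group, a difficulty familiar from Giri, Kiefer and Stein (1963). We avoid it with a proper prior built from fictitious visits, whose variance is chosen to leave the limiting equation unchanged.

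Section 2 gives the model and the estimator, and Section 3 the theorems. Section 4 evaluates an example and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Model and Estimation

### 2.1 Model

Subject $i\le n$ is seen at times $t_{i1},\dots,t_{in_i}$, and $N=\sum_i n_i$. We observe
$$X_i(t_{il})=Bh_i(t_{il})+u_{il}\in\mathbb R^p ,$$
where $h_i$ is a centred $q$-dimensional process with kernel $C(s,t)=\mathbb E\,h_i(s)h_i(t)'$, and $\operatorname{cov}(u_{il})=\Sigma$. The kernel may have infinite rank, and the factors may be correlated. After a linear change of the factors we may assume $B'\Sigma^{-1}B=I_q$, so that $C$ measures their strength.

With Gaussian errors, the ideal feature $y_{il}=B'\Sigma^{-1}X_i(t_{il})$ is sufficient for $h_i(t_{il})$. It equals $h_i(t_{il})$ plus standard normal noise. For a general weight matrix $W$, observing $W'X(t)$ for a new subject is equivalent to observing $\mathcal I(W)^{1/2}h(t)$ plus standard normal noise, where
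$$\mathcal I(W)=B'W(W'\Sigma W)^{+}W'B,\qquad 0\preceq\mathcal I(W)\preceq I_q .$$
Thus $\mathcal I(W)$ determines how well trajectories and scores can be recovered from the features. The features are sufficient when $\mathcal I(W)=I_q$ and useless when $\mathcal I(W)=0$.

### 2.2 Estimation Procedure

Enumerate all working pairs $(C_j,\Omega_j)$ in which $\Omega_j$ is a rational positive definite $q\times q$ matrix and $C_j(s,t)=\Phi_j(s)'\Phi_j(t)$, with $\Phi_j$ a $q$-column matrix of rational polynomials. Let $S_{ij}$ have $(l,l')$ block $C_j(t_{il},t_{il'})+1\{l=l'\}\Omega_j$. For $W\in\mathbb R^{p\times q}$, let $x_i(W)$ stack the vectors $W'X_i(t_{il})$. Put $J=\lceil\log n\rceil$.

**Step 1.** For $j\le J$ and $2\le r\le J$, form
$$\sum_i x_i(W)'S_{ij}^{-1}x_i(W)\Big/\sum_i\|x_i(W)\|^2$$
from the first $\lfloor(1-1/r)n\rfloor$ subjects. Skip $r$ if they have fewer than $p$ visits. Keep the $q^2$ generalized eigenvectors with the smallest eigenvalues, each of which is a $p\times q$ matrix. Let $\mathcal W$ be the span of all their columns, over all $(j,r)$.

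**Step 2.** Over the last $\lfloor n/J\rfloor$ subjects, let $\widehat H_0$ be the average of $X_i(t_{i1})X_i(t_{i1})'$, and let $\widehat H_1$ be the symmetric part of the average of
$$1\{n_i\ge2\}\,e^{-|t_{i1}-t_{i2}|}X_i(t_{i1})X_i(t_{i2})' .$$
The columns of $\widehat W$ are the $q$ leading generalized eigenvectors of $w'\widehat H_1w/w'\widehat H_0w$ on $\mathcal W$.

The procedure solves $O(\log^2n)$ eigenvalue problems of size at most $pq$. We break ties using only the column space of the data matrix. The law of $\mathcal I(\widehat W)$ then does not depend on $(B,\Sigma)$.

### 2.3 Determining whether factors are present

We reject the hypothesis $B=0$ when the largest eigenvalue in Step 2 exceeds $1/\log n$.

## 3 Theoretical Properties

We use the following assumptions.

- **(A1)** Subjects are independent and identically distributed. The law of $n_i$ is fixed, with $1\le n_i\le m$ and $P(n_i\ge2)>0$. Given $n_i$, the times are independent draws from a fixed law on $[0,1]$. The design, factors and errors are mutually independent.
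- **(A2)** The number $q$ and the law of the measurable process $h_i$ are fixed. The kernel $C$ is continuous, $\sup_t\mathbb E\|h_i(t)\|^4<\infty$, and $\bar C=\mathbb E\,C(t_{11},t_{11})\succ0$.
- **(A3)** The $u_{il}$ are independent $N(0,\Sigma)$, with $\Sigma\succ0$ and $B'\Sigma^{-1}B=I_q$.
- **(A4)** $p/(n\,\mathbb En_1)\to\gamma\in(0,1)$.

Conditions (A2) and (A3) make the factors weak, in that their signal-to-noise ratio does not grow with $p$. There is no sparsity assumption on $B$ and no bound on the spectrum of $\Sigma$. Condition (A4) permits $p>n$.

Let $S_i$ be the covariance of $(y_{il})_l$ given the times. Its blocks are $C(t_{il},t_{il'})+1\{l=l'\}I_q$. Write $\operatorname{ptr}$ for the sum of the diagonal $q\times q$ blocks of a matrix. When combined with a block matrix, a $q\times q$ matrix $\Theta$ stands for $I\otimes\Theta$. Define
$$G(\Theta)=\frac{\mathbb E\operatorname{ptr}(S_1^{-1}+\Theta)^{-1}}{\mathbb En_1},\qquad \Gamma=G(0)=I_q+\bar C,$$
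$$\rho=\max_{\|\Xi\|_F=1}\frac{\mathbb E\operatorname{tr}(\Xi'\bar S_1\Xi\bar S_1)}{\mathbb En_1},\qquad \bar S_1=\Gamma^{-1/2}S_1\Gamma^{-1/2},$$
where $\Xi$ ranges over $q\times q$ matrices.

**Proposition 1.** *Under (A1) and (A2), for $\gamma\in(0,1)$ the equation*
$$\Theta=(1-\gamma)\{G(\Theta)^{-1}-\Gamma^{-1}\}\tag{1}$$
*has a largest positive semidefinite solution $\Theta_*$. It is continuous in $\gamma$, and it is nonzero if and only if $(1-\gamma)\rho>1$.*

Put
$$\mathcal I_*=\Theta_*(I_q+\Theta_*)^{-1}.$$

**Theorem 1.** *Under (A1)–(A4), uniformly in $(B,\Sigma)$,*
$$\mathcal I(\widehat W)\succeq\mathcal I_*-o_p(1).$$

For the converse, fix $\eta\in(0,1/2)$. Let $\mathcal S_\eta$ be the set of $\Sigma$ whose eigenvalues lie in $[(1-\gamma)/(2\|\Gamma\|),\,1+\eta]$, with at most $q$ of them below $1-\eta$. Let $\mathcal P_\eta$ be the set of pairs $(B,\Sigma)$ in (A3) with $\Sigma\in\mathcal S_\eta$.

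**Theorem 2.** *Assume (A1)–(A4), and let the factors be Gaussian. The estimators below may use the true $C$.*

*(a) For any estimators $\widetilde W$ with a fixed number of columns, there is a sequence in $\mathcal P_\eta$ along which*
$$\mathcal I(\widetilde W)\preceq\mathcal I_*+o_p(1).$$

*(b) Suppose $(1-\gamma)\rho\le1$. Let $\zeta_i=\int\phi(t)'h_i(t)\,dt$ have positive variance, for a fixed square-integrable $\phi$. For any nonzero estimators of $\zeta=(\zeta_1,\dots,\zeta_n)$, there is a sequence in $\mathcal P_\eta$ along which their cosine with $\zeta$ tends to zero in probability.*

For Gaussian factors, Theorems 1 and 2 give $\mathcal I(\widehat W)\to\mathcal I_*$, and $\widehat W$ is asymptotically minimax in all factor directions at once. Not knowing the kernel costs nothing. A completely unknown $\Sigma$ costs no more than one that is nearly white outside $q$ unknown directions.

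**Theorem 3.** *Assume (A1)–(A4) under the alternative.*

*(a) The test of Section 2.3 has size tending to zero, uniformly in $\Sigma$. If $(1-\gamma)\rho>1$, its power tends to one, uniformly in $(B,\Sigma)$.*

*(b) If $(1-\gamma)\rho<1$ and the factors are Gaussian, every test whose size tends to zero uniformly on $\mathcal S_\eta$ has minimum power over $\mathcal P_\eta$ tending to zero.*

For $q=1$, let $S=\operatorname{diag}(S_1,\dots,S_n)$. Then $1/\rho$ is the limit of $(\operatorname{tr}S)^2/(N\operatorname{tr}S^2)$, the uncentred form of the sphericity index $\epsilon$ of Box (1954). The threshold is $\gamma+\epsilon<1$: the number of variables plus the effective degrees of freedom of the ideal feature must be less than the number of visits.

**Remark 1.** If $C$ is diagonal, (1) splits and each factor has its own threshold. If the blocks of $\bar S_1$ have no common nontrivial invariant subspace, $\Theta_*$ is either zero or positive definite, so all factors emerge together. Both facts follow from the proof of Proposition 1.

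## 4 Numerical Illustration

The numbers below are evaluated from limiting formulas, not simulated. Take $q=1$, $n_i=m$ and $C\equiv\lambda$. Solving (1) gives
$$\Theta_*=\frac{\{(1-\gamma)(m-1)\lambda^2-\gamma(1+\lambda)^2\}_+}{\gamma(1+\lambda)(1+m\lambda)} .$$
For $m=10$ and $p=n$, this yields $\mathcal I_*=(8\lambda-1)_+/(9\lambda)$.

The loading estimator of Wen and Lin is pooled PCA. When $\Sigma=I$, it retains $(1-\gamma/\lambda^2)_+/(1+\gamma/\lambda)$ in the limit (Benaych-Georges and Nadakuditi, 2012).

| $\lambda$ | 0.125 | 0.2 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\mathcal I_*$, any $\Sigma$ | 0 | 0.33 | 0.52 | 0.67 | 0.78 |
| Pooled PCA, $\Sigma=I$ | 0 | 0 | 0 | 0.50 | 0.82 |

At $\lambda=0.3$, temporal dependence recovers half of the information while pooled PCA recovers none. At $\lambda=1$, pooled PCA benefits from exact whiteness. That benefit is fragile: for $\Sigma=I-\lambda BB'$, the population pooled covariance is the identity.

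## 5 Discussion

Equation (1) gives the limit of linear feature extraction for weak Gaussian factor processes, and eigenvalue computations attain it.

The results have some limitations. Convergence holds for each fixed kernel and no rate is given, so the list in Step 1 is a theoretical device. Gaussian errors that are independent between visits are used throughout, which excludes smooth idiosyncratic curves. An exactly known $\Sigma$, or non-Gaussian factors, may permit more than $\mathcal I_*$. Testing exactly at the threshold is not covered.

## Supplementary Materials A: Notations

Write $\mu=1-\gamma$ and $\mu_N=(N-p)/N$. The relation $A\preceq A'+o_p(1)$ means that $\lambda_{\max}(A-A')_+\to0$ in probability. We abbreviate "with probability tending to one" by w.h.p.

An $N\times q$ matrix is identified with its stacked rows and given the Euclidean norm. An *operator* is an $Nq\times Nq$ matrix, with the spectral norm. For a subspace $V\subset\mathbb R^N$, $V^q$ consists of the matrices with columns in $V$. The compression of an operator $\mathcal A$ to $V^q$ is $\mathcal A_V$, and inverses of compressions are extended by zero. If $\mathcal A$ is positive definite on two nested subspaces whose dimensions differ by $r$, the two inverses differ by an operator of rank at most $r$.

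Choose $L$ with $LL'=\Sigma$ and with $B$ as its first $q$ columns. The data matrix is $[Y,Z]L'$, where $Y$ has rows $y_{il}'$ and $Z$ is an independent standard Gaussian $N\times(p-q)$ matrix. Put
$$V=\operatorname{col}[Y,Z],\qquad V_0=\operatorname{col}Z .$$
The *coordinates* of $Y\alpha+Z\beta$ are $(\alpha;\beta)$. The features defined by $W$ have coordinates $L'W$, and
$$x'\mathcal I(W)x=\max_{(a;b)\in\operatorname{col}(L'W)}\{2x'a-\|a\|^2-\|b\|^2\}.\tag{2}$$
A random object is *computed from $V$* if it is conditionally independent of $(Y,Z)$ given $V$.

We condition on the design. The lemmas use only the following properties, which hold for almost every design:

- $Y$ consists of independent centred blocks of bounded size, with bounded fourth moments.
- The blocks of $S=\operatorname{cov}(Y)$ have spectra in a fixed compact subset of $(0,\infty)$.
- Their empirical law converges to that of a random block $\mathsf S$ with $\mathsf n$ visits.

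In the proof of Proposition 1 and in the lemmas, we replace $Y$ by $Y\Gamma_N^{-1/2}$, where $\Gamma_N=N^{-1}\operatorname{ptr}S$. Then $\operatorname{ptr}S=NI$. This leaves $V$ and $\rho$ unchanged, and replaces $\alpha$ by $\Gamma_N^{1/2}\alpha$ and $\Theta_*$ by $\Gamma^{1/2}\Theta_*\Gamma^{1/2}$. The conclusions of Lemmas 4(c) and 5 keep their form when the change is undone; in Lemma 5, also multiply the coordinates on the right by $\Gamma^{-1/2}$.

With this normalization, put
$$\mathcal A=S^{-1}-\mu_NI,\qquad K=\mu I+\Theta_*,\qquad \bar R=(S^{-1}+\Theta_*)^{-1},\qquad Q=I-G(\Theta_*).$$
By (1), $G(\Theta_*)=\mu K^{-1}$, so $KQ=\Theta_*=\mu Q(I-Q)^{-1}$.

For bounded operators independent of $Y$, a variance calculation gives
$$(\mathcal O_1Y)'(\mathcal O_2Y)=\operatorname{ptr}(\mathcal O_1S\mathcal O_2')+O_p(N^{1/2}).\tag{3}$$
In particular $Y'Y/N\to I$. By rotation invariance of $Z$ and the usual Gaussian singular value bounds, the singular values of $N^{-1/2}[Y,Z]$ lie within $o_p(1)$ of $[1-\sqrt\gamma,1+\sqrt\gamma]$.

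We also use the Hanson–Wright inequality in the form $P(|g'Ag-\operatorname{tr}A|>x\|A\|_F)\le2e^{-cx}$, for $x\ge1$ and standard Gaussian $g$.

## Supplementary Materials B: Proof

Put $F(\Theta)=G(\Theta)^{-1}-I$, so that (1) reads $\Theta=\mu F(\Theta)$. Call $\mu$ *regular* if there are symmetric matrices $\Theta$ arbitrarily close to $\Theta_*$ with $\Theta\prec\mu F(\Theta)$.

**Lemma 1.** *All but at most $q$ values of $\mu\in(0,1)$ are regular. If $\mu\rho<1$, then $\mu$ is regular.*

**Proof of Proposition 1 and Lemma 1.** The map $F$ is analytic near the positive semidefinite cone. It satisfies $F(0)=0$ and $F(\Theta)\preceq\Theta+c_1I$. Its derivative at zero is the self-adjoint map $\mathcal T(\Xi)=\mathbb E\operatorname{ptr}(\mathsf S\Xi\mathsf S)/\mathbb E\mathsf n$, whose eigenvalues lie in $[0,\rho]$. Moreover,
$$x'G(\Theta)^{-1}x=\min\ \mathbb E\sum_{l\le\mathsf n}v_l'(\mathsf S^{-1}+\Theta)v_l\big/\mathbb E\mathsf n,$$
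where the minimum is over random $v_l\in\mathbb R^{\mathsf nq}$ whose $l$th blocks satisfy $\mathbb E\sum_l(v_l)_l=x\,\mathbb E\mathsf n$. Hence $F$ is increasing and concave.

Every subsolution $0\preceq\Theta\preceq\mu F(\Theta)$ lies below $\bar\theta I$, where $\bar\theta=\mu c_1/(1-\mu)$. Also $\mu F(\bar\theta I)\preceq\bar\theta I$. The iterates of $\mu F$ from $\bar\theta I$ therefore decrease to a solution $\Theta_*$ that dominates all subsolutions. It follows that $\Theta_*$ increases with $\mu$. It is right-continuous because limits of solutions are solutions.

Call a subspace *reducing* if almost surely every $q\times q$ block of $\mathsf S$ leaves it invariant. Its orthogonal complement is then reducing too, and $F(\Theta_1\oplus\Theta_2)=F_1(\Theta_1)\oplus F_2(\Theta_2)$.

If $\Theta_*x=0$, then $G(\Theta_*)x=x$. The identity
$$\mathsf S-(\mathsf S^{-1}+\Theta)^{-1}=\mathsf S\Theta^{1/2}(I+\Theta^{1/2}\mathsf S\Theta^{1/2})^{-1}\Theta^{1/2}\mathsf S$$
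then gives $\Theta_*\mathsf S_{ll'}x=0$ almost surely. So $\ker\Theta_*$ is reducing. Write $\Theta_*=\Theta_1\oplus0$ with $\Theta_1\succ0$.

For $x\ne0$ in the first part, $f(s)=x'F_1(s\Theta_1)x$ is concave and analytic on $[0,\infty)$. It is not linear, since $f(1)=x'\Theta_1x/\mu$ while $f(s)\le s\,x'\Theta_1x+O(1)$. Therefore
$$\mu F_1(s\Theta_1)\succ s\Theta_1\quad(0<s<1),\qquad \mu\mathcal T(\Theta_1)\succ\Theta_1 .\tag{4}$$
By the first inequality, $s\Theta_*$ remains a subsolution when $\mu$ decreases slightly. This gives left-continuity. The second shows that $\Theta_*\ne0$ implies $\mu\rho>1$.

For the converse, use the singular value decomposition to write $\Xi=\Xi_1\Xi_2'$ with $\|\Xi_j\Xi_j'\|_F=\|\Xi\|_F$. By Cauchy–Schwarz,
$$\langle\Xi,\mathcal T\Xi\rangle^2\le\prod_{j=1,2}\langle\Xi_j\Xi_j',\mathcal T(\Xi_j\Xi_j')\rangle .$$
Hence $\mathcal TP=\rho P$ for some nonzero $P\succeq0$. Its kernel is reducing, because $x'\mathcal T(P)x=0$ forces $P\mathsf S_{ll'}x=0$. If $\mu\rho>1$, then $sP$ is a subsolution for small $s>0$, and so $\Theta_*\ne0$.

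Finally, let $\rho_2$ be the index of the part $\ker\Theta_*$. Maximality of $\Theta_*$ gives $\mu\rho_2\le1$. If $\mu\rho_2<1$, put $P=(\mathrm{Id}-\mu\mathcal T_2)^{-1}I$. Then
$$\mu F_2(-sP)=-sP+sI+O(s^2)\succ-sP$$
for small $s>0$. Together with (4), this shows that $\mu$ is regular. If the kernel is zero, (4) alone suffices. The kernel decreases with $\mu$, so it takes at most $q$ nonzero values, and each gives at most one $\mu$ with $\mu\rho_2=1$. ∎

The next proof is a matrix-valued version of the barrier method of Batson, Spielman and Srivastava (2012). Its backward steps follow an idea of Chafaï and Tikhomirov (2018).

**Lemma 2.** *Let $\mu$ be regular. There is $\delta>0$ such that, for a uniformly random subspace $V_0$ of dimension $p+O(1)$, $\mathcal A_{V_0}\succeq2\delta$ with probability $1-O(N^{-3})$. Moreover, $R=\mathcal A_{V_0}^{-1}$ satisfies*
$$N^{-1}\operatorname{tr}\{\mathcal O(R-\bar R)\}=o_p(1)\tag{5}$$
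*for every bounded deterministic sequence of operators $\mathcal O$.*

**Proof.** Take $\Theta\prec\mu F(\Theta)$ near $\Theta_*$ and put $K_0=\mu I+\Theta$. Choose
$$G(\Theta)\prec G_1\prec G_2\prec\mu K_0^{-1}.$$
Write $V_0=\{g_1,\dots,g_M\}^\perp$ with independent standard Gaussian $g_k$, and let $\mathbf g_k=g_k\otimes I_q$. We define matrices $K_k$ recursively. Let $R_k$ be the inverse of $\mathcal A+K_k$ on $(\{g_1,\dots,g_k\}^\perp)^q$, and let $T_k=\operatorname{ptr}R_k$. Then $T_0/N\to G(\Theta)$.

If $\operatorname{tr}R_k^2>N^{5/4}$, take a *backward* step $K_{k+1}=K_k+I/N$. Then $T_{k+1}\preceq T_k$. The trace falls by at least $\sum r^2/(N+r)\ge N^{1/4}/2$, where $r$ runs over the eigenvalues of $R_k$.

Otherwise take a *forward* step $K_{k+1}=K_k-G_2^{-1}/N$. Since $\|R_k\|\le N^{5/8}$, positivity is preserved. Let $\widetilde R$ be the inverse after this shift and before the next constraint. Then $\widetilde R\preceq2R_k$, and convexity of the inverse gives
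$$\widetilde R\preceq R_k+N^{-1}\widetilde RG_2^{-1}\widetilde R .$$
With $\mathbf g=\mathbf g_{k+1}$ we have $R_{k+1}=\widetilde R-\widetilde R\mathbf g(\mathbf g'\widetilde R\mathbf g)^{-1}\mathbf g'\widetilde R$. Whenever $\mathbf g'\widetilde R\mathbf g\preceq NG_2$, it follows that
$$T_{k+1}\preceq T_k+\Delta_k,\qquad \Delta_k=N^{-1}\operatorname{ptr}\big[\widetilde R\{(I-g_{k+1}g_{k+1}')\otimes G_2^{-1}\}\widetilde R\big].$$
Set $\Delta_k=0$ at backward steps.

The $\Delta_k$ are martingale differences with $L^{20}$ norm $O(N^{1/4})$. By Burkholder's inequality, all their partial sums have norm at most $N^{9/10}$ with probability $1-O(N^{-3})$. By Hanson–Wright, with the same probability $\|\mathbf g'\widetilde R\mathbf g-\operatorname{ptr}\widetilde R\|\le N^{9/10}$ at every forward step. On these events, induction gives $T_k\preceq NG_1$ and $\mathbf g'\widetilde R\mathbf g\preceq NG_2$ throughout.

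Since $\operatorname{tr}T_M\ge0$, there are $O(N^{3/4})$ backward steps. Hence $K_M\to K_0-\mu G_2^{-1}\prec0$, which proves the first claim.

It also follows that $\widehat G=N^{-1}\operatorname{ptr}R\preceq\mu K_0^{-1}$. Letting $\Theta$ approach $\Theta_*$ gives
$$\widehat\Theta:=\mu(\widehat G^{-1}-I)\succeq\Theta_*-o_p(1).$$
The matrix $\widehat\Theta$ is bounded, because $\mathcal A$ is bounded and $\dim V_0/N\to\gamma$.

Let $R_{(k)}$ be the inverse of $\mathcal A$ with the $k$th constraint omitted. By the first claim, w.h.p. all these inverses are positive on their subspaces and uniformly bounded. We have
$$I-\mathcal AR=\sum_k\mathbf g_k(\mathbf g_k'R_{(k)}\mathbf g_k)^{-1}\mathbf g_k'R_{(k)} .$$
Indeed, both sides fix the range of each $\mathbf g_k$ and annihilate $\mathcal A(V_0^q)$, and these subspaces span $\mathbb R^{Nq}$.

Each $R_{(k)}$ is independent of $g_k$ and differs from $R$ by rank at most $q$. Hence, uniformly in $k$,
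$$N^{-1}\mathbf g_k'R_{(k)}\mathcal O\mathbf g_k=N^{-1}\operatorname{ptr}(R\mathcal O)+o_p(1).$$
Multiplying the identity by $\mathcal O$ and taking traces gives
$$N^{-1}\operatorname{tr}\big[\mathcal O\{I-(S^{-1}+\widehat\Theta)R\}\big]=o_p(1).$$
A finite net for $\widehat\Theta$ lets us replace $\mathcal O$ by $\mathcal O(S^{-1}+\widehat\Theta)^{-1}$. This yields (5) with $\widehat\Theta$ in place of $\Theta_*$. In particular $\widehat G=G(\widehat\Theta)+o_p(1)$, so $\widehat\Theta$ solves (1) up to $o_p(1)$. The only solution dominating $\Theta_*$ is $\Theta_*$ itself, so $\widehat\Theta\to\Theta_*$ by compactness. ∎

**Lemma 3.** *(a) Let $D=Y\alpha+Z\beta$ be computed from $V$, with boundedly many columns and $\|D\|^2=O_p(N)$. Then*
$$\alpha=Y'D/N+o_p(1),\qquad \mu\beta'\beta=D'D/N-\alpha'\alpha+o_p(1).$$
*(b) If instead $D=Z\beta$ is a function of $(Y,V_0)$, then $\mu\beta'\beta=D'D/N+o_p(1)$.*

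**Proof.** Let $Z$ be an $a\times b$ standard Gaussian matrix. Given its column space, the restriction of $ZZ'$ to that space is Wishart with $a$ degrees of freedom. So if $v=Zw\neq0$ is chosen using only that space, then
$$\|v\|^2/\|w\|^2=\|v\|^2/v'(ZZ')^+v\sim\chi^2_{a-b+1}.$$
This and polarization give (b).

For (a), condition on $Y$ and apply the same fact to $Z_\perp$, the projection of $Z$ orthogonal to $\operatorname{col}Y$. This gives
$$\mu\beta'\beta=N^{-1}D'\{I-Y(Y'Y)^{-1}Y'\}D+o_p(1).$$
Given $Y$, the matrix $Y'Z$ is independent of $(Z_\perp,D)$, and hence of $\beta$. Thus $Y'D=Y'Y\alpha+O_p(N^{1/2})$. ∎

The next lemma separates $Y$ into a condensed part and a Gaussian part, as in the spherical spin glass of Kosterlitz, Thouless and Jones (1976). For regular $\mu$, let $\Pi$ be the spectral projection of $\mathcal A_V$ on $(-\infty,\delta]$. By Lemma 2 and interlacing, $\operatorname{rank}\Pi\le q^2$ w.h.p.

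**Lemma 4.** *Let $Y$ be Gaussian, and let $D$ be computed from $V$, with boundedly many columns.*

*(a) For regular $\mu$, both $(\Pi Y)'(\Pi Y)/N$ and $Y'(\Pi Y)/N$ converge in probability to $Q$.*

*(b) For every $\mu$, if $D'D\preceq NI$, then $Y'DD'Y/N^2\preceq Q+o_p(1)$.*

*(c) For every $\mu$ and $\varepsilon>0$, if $\operatorname{col}D\subset V$, then w.h.p. every $Ya+Zb\in\operatorname{col}D$ satisfies $aa'\preceq\|b\|^2(\Theta_*+\varepsilon I)$.*

**Proof.** Suppose first that $Y$ is standard Gaussian. Then $V$ is uniform. Given $V$, the matrix $Y$ is rotation invariant in $V$, and $Y'Y$ is Wishart with $N$ degrees of freedom. Comparison with the Wishart density with $p$ degrees of freedom shows that $Y$ has density proportional to $e^{-\|Y\|^2/2}\det(Y'Y)^{(N-p)/2}$ on $V^q$.

Multiply by the likelihood ratio of $N(0,S)$ to $N(0,I)$. For general $S$, the joint density of $(V,Y)$, relative to the uniform law and Lebesgue measure on $V^q$, is then proportional to
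$$\exp\{-\tfrac12\langle Y,\mathcal AY\rangle-\psi(Y)\},\tag{6}$$
where
$$\psi(Y)=\tfrac{N-p}{2}\{\operatorname{tr}\widehat\Gamma-q-\log\det\widehat\Gamma\}\ge0,\qquad \widehat\Gamma=Y'Y/N .$$

Direct differentiation gives $\|\nabla\psi\|^2=N\mu_N^2\operatorname{tr}\{(\widehat\Gamma-I)^2\widehat\Gamma^{-1}\}$. We have $\mathbb E\|\widehat\Gamma-I\|^4=O(N^{-2})$. Since $S\succeq cI$, the squared distance of a column of $Y$ from the span of the others stochastically dominates $c\chi^2_{N-q+1}$. Hence $\mathbb E\|\widehat\Gamma^{-1}\|^2=O(1)$, and
$$\mathbb E\|\nabla\psi(Y)\|^2=O(1).$$

The inequalities of Gross (1975) and Talagrand (1996) imply the following. If $\pi_0$ is Gaussian with precision at least $\delta$ and $d\pi\propto e^{-\psi}d\pi_0$, then their squared quadratic Wasserstein distance is at most $\delta^{-2}\mathbb E_\pi\|\nabla\psi\|^2$. Apply this to the law of $(I-\Pi)Y$ given $(V,\Pi Y)$. We obtain a coupling with
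$$\mathbb E\|Y-\Pi Y-\xi\|^2=O(1).\tag{7}$$
Here, given $(V,\Pi Y,D)$, the matrix $\xi$ is centred Gaussian with covariance $R_\perp$, the inverse of $\mathcal A$ on $V^q\ominus\operatorname{ran}\Pi$.

W.h.p. both $R_\perp$ and $R$ have norm at most $1/\delta$, and their difference has rank at most $2q^2$. So (3) and (5) give $\xi'\xi/N\to G(\Theta_*)$. Also $\xi'(\Pi Y)=O_p(N^{1/2})$ and $Y'Y/N\to I$. This proves (a).

For regular $\mu$, (7) gives $Y'D=(\Pi Y)'D+O_p(N^{1/2})$, and (b) follows from (a). Otherwise, delete a small fraction of the columns of $Z$ to obtain a subspace $V_-$ with a regular value $\mu_->\mu$. The matrix $D$ is also computed from $V_-$. Apply (b) there, let $\mu_-\downarrow\mu$, and use continuity.

For (c), we may assume $D'D=NI$. Consider $Dz=Ya+Zb$ with $\|z\|=1$, and put $Q_\varepsilon=Q+\varepsilon I\prec I$. By (b) and Lemma 3(a), w.h.p. $a'Q_\varepsilon^{-1}a\le1$ for all such $z$. Hence
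$$a'(Q_\varepsilon^{-1}-I)a\le1-\|a\|^2=\mu\|b\|^2\{1+o_p(1)\}.$$
The claim follows because $\mu(Q_\varepsilon^{-1}-I)^{-1}\to\Theta_*$ as $\varepsilon\to0$. ∎

**Lemma 5.** *Let $\mu$ be regular; $Y$ need not be Gaussian. There are a constant $c$ and $p\times q$ matrices $(\alpha;\beta)$, with $\alpha=\Theta_*+o_p(1)$ and $\beta'\beta=\Theta_*+o_p(1)$, that have the following property. If $\|\widetilde S^{-1}-S^{-1}\|\le\varepsilon\le\delta$, then the columns of $(\alpha;\beta)$ lie within $c\varepsilon+o_p(1)$ of the span of the coordinate columns of the lowest $q^2$ eigenvectors of $(\widetilde S^{-1})_V$.*

**Proof.** Put $U=(I-R\mathcal A)(YQ)\in V^q$. By construction $Z'(\mathcal AU)=0$. We have $\mathcal A=\bar R^{-1}-K+o(1)$, so $(I-\bar R\mathcal A)Q=\bar R\Theta_*+o(1)$. Also $\bar R\Theta_*S=S-\bar R$. By (3) and (5),
$$U'Y/N\to Q,\qquad (\mathcal AU)'Y/N\to\Theta_*-KQ=0 .$$
The singular value bound for $[Y,Z]$ now gives
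$$\|\mathcal A_VU\|=o_p(N^{1/2}).\tag{8}$$

We claim that $U'U/N\to Q$. By (3), applied given $V_0$, it suffices to prove this for Gaussian $Y$. Put $D=\Pi U-\Pi Y$. By (8), $U-\Pi U=o_p(N^{1/2})$, so Lemma 4(a) gives $Y'D/N\to0$. Apply Lemma 3(a) to an orthogonal basis of $\operatorname{ran}\Pi$ and use linearity. It shows that $D$ is within $o_p(N^{1/2})$ of $V_0^q$. Therefore
$$2\delta\|D\|^2-o_p(N)\le\langle D,\mathcal AD\rangle\le\delta\|D\|^2 .$$
Thus $U=\Pi Y+o_p(N^{1/2})$, and the claim follows from Lemma 4(a).

Let $(\alpha;\beta)$ be the coordinates of $UK$. Then $\alpha=QK=\Theta_*$, and Lemma 3(b) gives
$$\beta'\beta\to K(Q-Q^2)K/\mu=\Theta_* .$$

Finally, $\widetilde{\mathcal A}=\widetilde S^{-1}-\mu_NI$ is at least $\delta$ on $V_0^q$ w.h.p. So all but the lowest $q^2$ eigenvalues of $\widetilde{\mathcal A}_V$ are at least $\delta$. By (8), $U$ is within $\varepsilon\|U\|/\delta+o_p(N^{1/2})$ of the span of the lowest $q^2$ eigenvectors. The singular value bound transfers this to coordinates. ∎

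**Proof of Theorem 1.** Fix a large $r$ for which $1-\gamma/(1-1/r)$ is regular, and let $\Theta_r$ be the corresponding solution of (1). By Mercer's theorem and polynomial approximation, the working pairs approximate $(\Gamma^{-1/2}C\Gamma^{-1/2},\Gamma^{-1})$ uniformly. Since $n_i\le m$, for each $\varepsilon$ some fixed working pair eventually satisfies the hypothesis of Lemma 5.

Insert into (2) the resulting approximation to $(\alpha;\beta)(I+\Theta_r)^{-1}x$. As $\varepsilon$ is arbitrary,
$$\mathcal I(\mathcal W)\succeq\Theta_r(I+\Theta_r)^{-1}-o_p(1).$$
Letting $r\to\infty$ gives $\mathcal I(\mathcal W)\succeq\mathcal I_*-o_p(1)$.

It remains to show that Step 2 loses nothing. Choose a basis $W_0$ of $\mathcal W$ with $W_0'\Sigma W_0=I$, and put $b=W_0'B$. Then $b'b=\mathcal I(\mathcal W)$. The subjects in Step 2 are independent of $\mathcal W$, and $\dim\mathcal W\le q^3J^2$. In this basis, $\widehat H_0$ and $\widehat H_1$ are therefore within $O_p(J^{5/2}n^{-1/2})$ of
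$$H_0=I+b\bar Cb',\qquad H_1=bC_\circ b',\qquad C_\circ=P(n_1\ge2)\,\mathbb E\{e^{-|T-T'|}C(T,T')\},$$
where $T,T'$ are independent visit times. Here $C_\circ\succ0$, because $e^{-|t|}$ has a positive Fourier transform and $\bar C\succ0$.

The matrix $H_0^{-1/2}H_1H_0^{-1/2}$ is positive semidefinite with rank at most $q$. By Weyl's inequality, the leading rank-$q$ projection $\widehat P$ of its sample version satisfies $(I-\widehat P)H_0^{-1/2}b=o_p(1)$. So the selected space contains the columns of $H_0^{-1}b$ up to $o_p(1)$. The same then holds for $b=H_0^{-1}b(I+\bar Cb'b)$. By (2), $\mathcal I(\widehat W)\succeq b'b-o_p(1)$. ∎

**Proof of Theorem 2.** Let $\nu=\lceil kp/\gamma\rceil$ for a constant $k>1$, so that $\nu/N\to k$. Independently of everything else, draw a $\nu\times p$ matrix $X_0=[Y_0,Z_0]$ with independent $N(0,\operatorname{diag}(\Gamma/\mu,I))$ rows, and a uniform orthogonal matrix $O$. Define a prior on $(B,\Sigma)$ by
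$$L'=(X_0'X_0/\nu)^{-1/2}O .$$
For large $k$, w.h.p. the eigenvalues of $\Sigma$ are within factors $1\pm\eta$ of those of $\operatorname{diag}(\mu\Gamma^{-1},I)$. So the prior mass of $\mathcal P_\eta$ tends to one.

Stack $[Y,Z]$ above $X_0$ to form $[Y^+,Z^+]$, with column space $V^+$. The bases of $V^+$ whose last $\nu$ rows have Gram matrix $\nu I$ form one orbit of the orthogonal group. The basis $[Y^+,Z^+]L'$ is uniform on that orbit, and its first $N$ rows are the data. Hence both the data and $[Y^+,Z^+]L'\widetilde W$ are computed from $V^+$, for every estimator $\widetilde W$.

The enlarged problem satisfies the conditions of Supplementary Materials A, with
$$\mu^+=\frac{\mu+k}{1+k},\qquad G^+(\Theta)=\frac{G(\Theta)+k(\mu\Gamma^{-1}+\Theta)^{-1}}{1+k},\qquad \Gamma^+=\frac{\mu^+}{\mu}\Gamma .$$
Its version of (1) is $G^+(\Theta)=\mu^+(\mu\Gamma^{-1}+\Theta)^{-1}$. This reduces to $G(\Theta)=\mu(\mu\Gamma^{-1}+\Theta)^{-1}$, which is (1) itself. Thus $\Theta_*^+=\Theta_*$.

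By Lemma 4(c) and (2), w.h.p. under the prior and for all $x$,
$$x'\mathcal I(\widetilde W)x\le\max_a\{2x'a-\|a\|^2-a'(\Theta_*+\varepsilon I)^{-1}a\}\le x'(\mathcal I_*+\varepsilon I)x .$$
So the prior average of $\mathbb E\min\{1,\lambda_{\max}(\mathcal I(\widetilde W)-\mathcal I_*)_+\}$ tends to zero. The same then holds along some sequence in $\mathcal P_\eta$, which proves (a).

For (b), normalize the estimator to a unit vector $v$. Each $\zeta_i$ is a linear function of $(y_{il})_l$ with bounded coefficients, plus a centred Gaussian residual. The residuals are independent of each other and of the data. Thus $v'\zeta=\langle Y^+,D\rangle+O_p(1)$, where $D$ is computed from $V^+$ and $\|D\|=O(1)$. Since $\Theta_*=0$, Lemma 4(b) gives $v'\zeta=o_p(n^{1/2})$. Also $\|\zeta\|^2/n\to\operatorname{var}\zeta_1>0$. Select a sequence as in (a). ∎

**Proof of Theorem 3.** Under $B=0$ we have $H_1=0$, so the statistic is $O_p(J^{5/2}n^{-1/2})$. Above the threshold, $b'b\succeq\mathcal I_*-o_p(1)$ with $\mathcal I_*\ne0$, so the statistic stays away from zero. This proves (a).

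For (b), we first show that when $\mu\rho<1$, the law of $V$ is contiguous to the uniform law. Use the normalization of Supplementary Materials A. Now $\mu$ is regular, $\Theta_*=0$ and $\bar R=S$.

Every $U\in V^q$ can be written as $(I-R\mathcal A)(Y\Xi)+U_0$ with $U_0\in V_0^q$, and the two terms are $\mathcal A$-orthogonal. We have $\mathcal A-\mathcal AS\mathcal A=\mu_NI-\mu_N^2S$. So (3) and (5) give
$$\langle U,\mathcal AU\rangle\ge N\{\mu(1-\mu\rho)-o_p(1)\}\|\Xi\|_F^2+2\delta\|U_0\|^2 .$$
After decreasing $\delta$, we have $\mathcal A_V\succ\delta$ and $\Pi=0$ w.h.p. Then (3) and (7) yield
$$\operatorname{ptr}\mathcal A_V^{-1}=NI+O_p(N^{1/2}).$$

By (6), whenever $\mathcal A_V\succ0$, the density of $V$ relative to the uniform law is
$$\Lambda(V)=c_N(\det\mathcal A_V)^{-1/2}\,\mathbb E\{e^{-\psi(\xi)}\mid V\},\qquad \xi\sim N(0,\mathcal A_V^{-1}).$$

Let $V^\circ=\operatorname{col}[Y^\circ,Z]$, with $Y^\circ$ independent and standard Gaussian. This subspace is uniform, so $\mathcal A_{V^\circ}\succeq\delta$ w.h.p. by Lemma 2. Both $V$ and $V^\circ$ contain $V_0$ with codimension $q$. Hence the two log-determinants differ by $O_p(1)$, and so do the partial traces of the two inverses.

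It follows that $\xi^\circ\sim N(0,\mathcal A_{V^\circ}^{-1})$ has $\xi^{\circ\prime}\xi^\circ/N=I+O_p(N^{-1/2})$, and so $\psi(\xi^\circ)=O_p(1)$. Thus $\mathbb E\{e^{-\psi(\xi^\circ)}\mid V^\circ\}$ is bounded away from zero in probability. Since $\psi\ge0$, we get $\Lambda(V)/\Lambda(V^\circ)=O_p(1)$. But $\mathbb E\Lambda(V^\circ)=1$, so $\Lambda(V)=O_p(1)$. This is contiguity.

Apply this to $V^+$, for which
$$\mu^+\rho^+=\frac{\mu^2\rho+k}{\mu+k}<1 .$$
When $[Y^+,Z^+]$ is standard Gaussian, $V^+$ is uniform. The construction in the proof of Theorem 2 then produces data with $B=0$ and, w.h.p., $\Sigma\in\mathcal S_\eta$. The conditional law of the data given $V^+$ is the same under both hypotheses. A test whose size vanishes uniformly on $\mathcal S_\eta$ therefore has vanishing average power under the prior, and so vanishing minimum power over $\mathcal P_\eta$. ∎
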